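# Difference-in-Differences for Mediation Analysis with Transitory Confounders: Identification and Optimal Rates under Stable Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study natural direct and indirect effects on the treated in difference-in-differences (DiD) designs in which time-varying unobservables affect both the mediator and the outcome. We assume that the distribution of the mediator follows parallel trends. We also assume stable confounding: the dependence between the unobservable and the mediator's within-group rank does not change over time. For a continuous mediator and an outcome that is additive in the unobservable, we give a necessary and sufficient condition for identification in repeated cross sections. The direct effect also requires parallel trends in the outcome at a fixed mediator value. With positive analytic mediator densities, the condition holds whenever the two groups' mediator distributions differ and have some pre-treatment trend. No external instrument or proxy is needed. We obtain related results for outcomes that are monotone in a scalar unobservable (under rank similarity), for panels with fixed effects, and for discrete mediators (under stable covariances). Finally, we derive minimax rates in the additive model without covariates, for $\beta$-Hölder regression functions ($\beta\ge1$) and smooth, compactly supported mediator distributions that are ordered over time and whose densities cross once between groups. Apart from degenerate cases, one pre-treatment period permits no consistent estimation and two give the rate $n^{-\beta/(2\beta+1)}$. Three give $n^{-1/2}$ if the densities are analytic or satisfy an irrationality condition.

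*Keywords:* Difference-in-differences, mediation, time-varying confounding, distributional parallel trends, natural direct effect, natural indirect effect, minimax rates.

## 1 Introduction

Difference-in-differences (DiD) evaluates a treatment by comparing outcome changes in a treated and an untreated group, and it is valued for tolerating unobserved differences between the two. A recent literature carries this idea over to mediation analysis, which splits the total effect into a natural indirect effect running through a mediator and a natural direct effect (Robins and Greenland, 1992; Pearl, 2001). Huber and Oberhänsli (2026), henceforth HO, identify both effects from parallel trends in the outcome across groups defined by treatment and mediator values. One version of their argument adds parallel trends in the distribution of the mediator. Differencing over time then removes confounders that are constant and additive.

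Mediators, however, respond to current circumstances. A health shock raises the use of medical care and also worsens health. A productivity shock changes both hours worked and earnings. Differencing does not remove such a transitory confounder, which can produce a spurious indirect effect while passing placebo tests on earlier outcomes. This paper asks whether the DiD design itself can correct for it.

We show that it can if confounding is *stable*. The unobservable may be redrawn every period and may be strongly related to the mediator, but its relation to the mediator's within-group rank must stay the same. The correction comes from the distributional parallel trends assumption, which HO use for another purpose. When the mediator distributions of two groups differ and move in parallel, the curve linking their mediator ranks changes over time, except in a degenerate case that we characterize. This change separates confounding from the effect of the mediator, even if that effect varies freely over time.

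Theorem 1 gives the exact condition under which each effect is identified for a continuous mediator and an additive unobservable. The indirect effect needs no parallel trends assumption on the outcome. Theorem 2 covers outcomes that are monotone in a scalar unobservable, under rank similarity. Propositions 2 and 3 treat discrete mediators with stable covariances and panels with an additional fixed effect. Theorem 3 determines what each pre-treatment period contributes to estimation in the additive model with a smooth single-crossing design. Outside degenerate cases, the second period brings identification at a nonparametric rate. The third brings the parametric rate, under an analyticity or irrationality condition.

Our study belongs to the literature on DiD with mediators. Deuchert, Huber, and Schelker (2019), Schenk (2024), Hsia et al. (2025), Deng, Wei, and Ouyang (2026), and HO impose common trends across groups defined by observed or potential mediator values. Huber, Schelker, and Strittmatter (2022) use a changes-in-changes analog. Such conditions generally fail when a transitory shock moves both the mediator and the outcome. Ban, Chen, and Kédagni (2026) allow for time-varying mediators and lagged outcomes, but exclude such shocks by assumption. To our knowledge, no earlier DiD result identifies natural effects in their presence without an external instrument.

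The paper also builds on work on endogenous continuous regressors. Ranks serve as control variables in Imbens and Newey (2009). D'Haultfœuille, Hoderlein, and Sasaki (2023) introduce stationarity given the rank for repeated cross sections, and use a crossing point to remove a time effect that acts only through the outcome. A related approach is taken in *Changes-in-Changes with a Continuous Treatment* (2026). Group-by-period variation acts as an instrument in de Chaisemartin and D'Haultfœuille (2018). The device of iterating a monotone map toward a crossing point is due to Torgovitsky (2015) and D'Haultfœuille and Février (2015), and Ishihara (2020) uses related iterations in panels. We use that device as well. Our contributions are to show that parallel trends in the mediator supply both the variation and the crossing, to find the exact identification condition for natural effects, and to derive the rates at which these effects can be estimated.

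Section 2 treats identification in repeated cross sections. Section 3 turns to nonseparable outcomes and discrete mediators, and Section 4 to panel data. Section 5 discusses estimation, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification of natural direct and indirect effects in repeated cross sections

Let $D\in\{0,1\}$ indicate the treatment group. There are $L$ pre-treatment periods, $\mathcal T=\{1-L,\dots,0\}$, and one post-treatment period, $t=1$. We write $M_t(d)$ and $Y_t(d,m)$ for potential mediators and outcomes, and we rule out interference and anticipation. In the cell $(D,t)=(1,1)$ we observe $M_1=M_1(1)$ and $Y_1=Y_1(1,M_1(1))$. In all other cells, called *untreated*, we observe $M_t=M_t(0)$ and $Y_t=Y_t(0,M_t(0))$.

The data reveal the law of $(M_t,Y_t)$ in each cell and nothing about links across periods. Exogenous covariates are suppressed, and the identification results can be read conditionally on them. The natural direct and indirect effects on the treated are
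$$\tau_D=E[Y_1(1,M_1(1))-Y_1(0,M_1(1))\mid D=1],$$
$$\tau_I=E[Y_1(0,M_1(1))-Y_1(0,M_1(0))\mid D=1].$$

Let $F_{dt}(m)=\Pr(M_t(0)\le m\mid D=d)$, with inverse $Q_{dt}$, and let $F^*(m)=\Pr(M_1(1)\le m\mid D=1)$. Of these distributions, only $F_{11}$ is counterfactual.

**Assumption 1 (Continuous mediator and common support):** Every $F_{dt}$ is an increasing homeomorphism from a common open interval $\mathcal M$ onto $(0,1)$. The function $F^*$ is continuous and puts all its mass on $\mathcal M$.

**Assumption 2 (Distributional parallel trends in the mediator):** The gap $\Delta=F_{1t}-F_{0t}$ does not depend on $t$.

Assumption 2 is Assumption 6 of HO, imposed in all periods. See Roth and Sant'Anna (2023) for its interpretation. It gives $F_{11}=F_{10}+F_{01}-F_{00}$ and is testable in the pre-treatment periods.

**Assumption 3 (Stable confounding):** $Y_t(0,m)=g_t(m)+U_t$ with $g_t$ continuous, and in the untreated cells
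$$E[U_t\mid D=d,M_t=m]=\alpha_{dt}+c_d(F_{dt}(m)),$$
where $c_d$ is continuous on $(0,1)$ and integrates to zero. The variables $U_t$, $g_t(M_t(0))$, $g_1(M_1(1))$, and $Y_1$ are integrable.

The outcome equation has the additive form that HO use to motivate their approach, except that $U_t$ now varies over time. The functions $g_t$ and $c_d$ and the group-by-period shocks $\alpha_{dt}=E[U_t\mid D=d]$ are otherwise unrestricted. So are the effects of the treatment, and so is selection into the mediator under treatment.

The condition on $U_t$ holds, for example, if $M_t(0)$ is strictly increasing in a scalar shock $V_t$ and the law of $(U_t,V_t)$ is constant over time within groups. Serial dependence is then arbitrary. The condition may fail if the mediator depends on several unobservables whose relative importance changes (Kasy, 2011).

**Assumption 4 (Parallel trends at a fixed mediator value):** $E[Y_1(0,m)-Y_0(0,m)\mid D=d]$ does not depend on $d$. Equivalently, $\alpha_{11}-\alpha_{10}=\alpha_{01}-\alpha_{00}$, where $\alpha_{11}=E[U_1\mid D=1]$.

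Assumption 4 does not condition on the mediator. To see why this matters, let the $V_t$ be independent uniform variables that are independent of $D$. Let $M_t(0)=Q_{Dt}(V_t)$, let $M_1(1)$ be the $V_1$-quantile of $F^*$, and let $Y_t(d,m)=V_t$. Nothing has a causal effect on the outcome, and Assumptions 3 and 4 hold. Pre-treatment outcome trends are parallel across all groups defined by $(D,M_1)$.

Nevertheless, $E[Y_1-Y_0\mid D=0,M_1=m]=F_{01}(m)-1/2$. The indirect effect computed from Propositions 6 and 8 of HO, with sums read as integrals, is therefore $\int F_{01}\,d(F^*-F_{11})$. This is positive whenever the treatment raises the mediator.

Let $\mathrm{DiD}$ denote the usual difference-in-differences of mean outcomes between periods 0 and 1. Assumptions 2 and 3 give the first of the following identities. Assumptions 3 and 4 give the second, because $\alpha_{dt}=E[Y_t\mid D=d]-\int g_t\,dF_{dt}$ in untreated cells:
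$$
\begin{aligned}
\tau_I&=\Lambda_I(g), & \Lambda_I(g)&=\int g_1\,d(F^*-F_{10}-F_{01}+F_{00}),\\
\tau_D&=\mathrm{DiD}-\Lambda_D(g), & \Lambda_D(g)&=\int g_1\,d(F^*-F_{01})-\int g_0\,d(F_{10}-F_{00}).
\end{aligned}\tag{1}
$$
It thus suffices to learn $g_0$ and $g_1$ up to constants. The observed regressions in the untreated cells are
$$\mu_{dt}(m):=E[Y_t\mid D=d,M_t=m]=g_t(m)+\alpha_{dt}+c_d(F_{dt}(m)).\tag{2}$$

Define the *rank curve* $R_t=F_{1t}\circ Q_{0t}$. It maps a rank among the controls to the rank that the same mediator value has in the treatment group. Comparing the groups at equal mediator values eliminates $g_t$:
$$\delta_t(x):=(\mu_{1t}-\mu_{0t})(Q_{0t}(x))=\alpha_{1t}-\alpha_{0t}+c_1(R_t(x))-c_0(x),\qquad t\in\mathcal T.\tag{3}$$
Changes in $R_t$ over time can separate $c_0$ from $c_1$. Under Assumption 2 we have $R_t(x)=x+\Delta(Q_{0t}(x))$, which has the following consequences.

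**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $s,t\in\mathcal T$.*

*(a) The curves $R_s$ and $R_t$ meet in $(0,1)$.*

*(b) They are identical if and only if $\Delta$ is constant on every interval throughout which $F_{0s}\ne F_{0t}$.*

*(c) If the mediator densities in periods $s$ and $t$ are positive and real analytic, $\Delta\not\equiv0$, and $F_{0s}\not\equiv F_{0t}$, then the curves meet in a countable set.*

*(d) If $\Delta$ is strictly monotone on each side of some $m^*$ and $F_{0s}<F_{0t}$ on $\mathcal M$, then the curves cross exactly once, at a point of $(F_{0s}(m^*),F_{0t}(m^*))$.*

Let
$$Z=\{x\in(0,1): R_t(x)\text{ is the same for all }t\in\mathcal T\}.$$
Let $Z^\circ$ be the set of points of $(0,1)$ whose every neighborhood contains uncountably many points of $Z$. It is empty exactly when $Z$ is countable. With $R^*=F^*\circ Q_{01}$, define the observable contrasts
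$$\kappa_I=R^*-R_1,\qquad \kappa_D=R^*-R_0.$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) The indirect effect $\tau_I$ is point identified if and only if $\kappa_I=0$ on $Z^\circ$.*

*(b) If Assumption 4 is also imposed, $\tau_D$ is point identified if and only if $\kappa_D=0$ on $Z^\circ$. The total effect is point identified if and only if $R_1=R_0$ on $Z^\circ$.*

*(c) Whenever one of these conditions fails, the identified set for that effect is $\mathbb R$.*

*In particular, under Assumptions 1–4 all three effects are identified if two pre-treatment periods satisfy the conditions of Proposition 1(c) or 1(d).*

The result is constructive. In the setting of Proposition 1(d), let $p$ be the crossing point. Label the periods so that the iterates of $H=R_s^{-1}\circ R_t$ converge to $p$, and put $\rho(x)=\delta_s(H(x))-\delta_t(x)$. By (3), $\rho(x)-\rho(p)=c_0(x)-c_0(H(x))$, so
$$c_0(x)-c_0(p)=\sum_{j\ge0}\{\rho(H^j(x))-\rho(p)\}.$$
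The confounding function is thus an infinite sum of pre-treatment differences-in-differences. Equation (2) for the controls then gives every $g_t$ up to a constant, and (1) gives the effects. With three pre-treatment periods, different pairs must yield the same $c_0$, so Assumption 3 can be tested.

Theorem 1 also marks the limits of the approach. If $L=1$, then $Z=(0,1)$, and $\tau_I$ is unidentified unless the treatment leaves the mediator distribution unchanged. The same holds for any $L$ if the rank curve is constant before treatment, which is the changes-in-changes model of Athey and Imbens (2006) for the mediator.

It also matters that both groups share $g_t$. If arbitrary time-invariant group differences in $g_t$ were allowed, one could add $F_{dt}$ to it and subtract the rank from $c_d$ without changing (2).

## 3 Identification with nonseparable outcomes and discrete mediators

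Additivity in Assumption 3 ties the analysis to one scale of the outcome and excludes selection on the returns to the mediator. The next assumption allows the effect of the mediator to vary with the confounder.

**Assumption 5 (Stable confounding with a nonseparable outcome):** $Y_t(0,m)=g_t(m,U_t)$, where $g_t$ is continuous and $g_t(m,\cdot)$ is an increasing bijection of $\mathbb R$. For all $t$, the distribution function of $U_t$ given $D=d$ and $F_{dt}(M_t(0))=v$ is $G_d(\cdot\mid v)$. The function $G_d$ is jointly continuous and strictly increasing in its first argument. Moreover, $G_1(\cdot\mid v)$ is also the distribution function of $U_1$ given $D=1$ and $F^*(M_1(1))=v$.

The last requirement is rank similarity. It holds if the treatment preserves mediator ranks.

**Theorem 2.** *Let Assumptions 1, 2, and 5 hold. If $Z$ is countable, the distributions among the treated of $Y_1(0,M_1(0))$, of $Y_1(0,M_1(1))$, and of $Y_1(0,m)$ for every $m\in\mathcal M$ are point identified. If $Z$ is uncountable, the distribution of $Y_1(0,m)$ is not identified for some $m$.*

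Hence mean and quantile versions of both natural effects are identified when $Z$ is countable, on every scale of the outcome on which they exist.

Ranks are not available for a discrete mediator, but a similar argument applies if covariances are stable. Let the mediator take finitely many values, with probabilities $p_{dt}(m)=\Pr(M_t(0)=m\mid D=d)>0$.

**Assumption 6 (Stable confounding with a discrete mediator):** $Y_t(0,m)=g_t(m)+U_t$, and all outcomes are integrable. The difference $a=E[U_t\mid D=1]-E[U_t\mid D=0]$ does not depend on $t$. In the untreated cells, neither does $\eta_d(m)=\mathrm{Cov}(U_t,I\{M_t=m\}\mid D=d)$.

These restrictions on $U_t$ and Assumption 2 all hold if $U_t$ is stationary within groups and $\Pr(M_t(0)=m\mid D=d,U_t=u)$ is the sum of a function of $(m,d,u)$ and a function of $(m,t)$. This is distributional parallel trends within each latent type. It parallels the additive instrument model of Wang and Tchetgen Tchetgen (2018), and the resulting argument is related to identification through heteroskedasticity (Lewbel, 2012).

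**Proposition 2.** *Let Assumptions 2 and 6 hold. Suppose there are $s,t\in\mathcal T$ such that $p_{1t}(m)\ne p_{0t}(m)$ and $p_{0t}(m)\neq p_{0s}(m)$ for every $m$. Write $y_t=\mu_{1t}-\mu_{0t}$ and $\pi_t=p_{0t}p_{1t}$. Then*
$$a=\frac12\sum_m\frac{\pi_ty_t-\pi_sy_s}{p_{0t}-p_{0s}}(m),\qquad
\eta_0=\frac{p_{0s}\pi_t(y_t-a)-p_{0t}\pi_s(y_s-a)}{(p_{1t}-p_{0t})(p_{0t}-p_{0s})}.$$
*In every period $r$, the function $g_r$ equals $\mu_{0r}-\eta_0/p_{0r}$ up to a constant. Hence (1) identifies $\tau_I$ and $\tau_D$.*

For a binary mediator, the conditions say only that its prevalence differs between the groups and changes before treatment.

## 4 Identification in panel data

With panel data we can add a fixed effect whose relation to the mediator need not be stable. Let $\mathbf M$ collect a subject's mediator values in the periods in which the subject is untreated.

**Assumption 7 (Fixed effects and stable transitory confounding):** Assumption 3 holds with its conditional mean restriction replaced by
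$$E[U_t\mid D=d,\mathbf M]=A_d(\mathbf M)+\alpha_{dt}+c_d(F_{dt}(M_t)),$$
where $A_d$ is an arbitrary function with mean zero in group $d$. Within each group, any two components of $\mathbf M$ have a positive joint density on $\mathcal M^2$.

**Proposition 3.** *In panel data with $L\ge2$, Theorem 1 holds with Assumption 7 in place of Assumption 3.*

Setting $c_0=c_1=0$ gives the additive fixed effects model with strictly exogenous shocks. When $Z$ is countable, the absence of transitory confounding therefore becomes a testable special case.

## 5 Estimation

We return to repeated cross sections without covariates. We observe $n$ independent draws in each cell, independently across cells.

**Assumption 8 (Regular design):** $\mathcal M=(0,1)$, and all $F_{dt}$ and $F^*$ have positive, infinitely differentiable densities on $[0,1]$. The derivative $\Delta'$ has exactly one zero in $[0,1]$. For distinct $s,t\in\mathcal T$, the difference $F_{0s}-F_{0t}$ has no zero in $(0,1)$ and has nonzero derivatives at 0 and 1.

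In words, the densities $f_{1t}$ and $f_{0t}$ of the two groups cross once, and the pre-treatment periods are strictly ordered by stochastic dominance. An example is $f_{dt}(m)=1+(bd+b_t)(2m-1)$ with $b\ne0$, distinct $b_t$, and $|bd+b_t|<1$.

We impose Assumption 3 with $\alpha_{1t}-\alpha_{0t}$ constant over all periods. Absorbing constants into $g_t$ and $c_d$, we can then write $\mu_{dt}=g_t+c_d\circ F_{dt}$.

Fix $\beta\ge1$ and $B,\sigma>0$. Let $\Theta$ be the set of $\theta=(g,c)$ whose components have Hölder norm of order $\beta$ at most $B$ on $[0,1]$. In particular, they are $B$-Lipschitz. Let $\mathcal P$ be the class of such models with $\theta\in\Theta$, with $\mathrm{Var}(Y_t\mid D,M_t)\le\sigma^2$ in the untreated cells, and with $\mathrm{Var}(Y_1\mid D=1)\le\sigma^2$.

The estimator is a weighted sum of outcomes, chosen in the manner of Donoho (1994) and Armstrong and Kolesár (2018). Let $\Lambda$ stand for $\Lambda_I$ or $\Lambda_D$, and let $i$ index the observations in untreated cells.

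**Algorithm:**

1. Compute the empirical distribution function $\hat F$ of the mediator in each cell. Let $\Lambda_n$ be $\Lambda$ evaluated at these functions. For $i$ in cell $(d,t)$, put $\hat\mu_\theta(i)=g_t(M_i)+c_d(\hat F_{dt}(M_i))$.
2. For weights $\omega$, let $b(\omega)=\sup_{\theta\in\Theta}\big|\sum_i\omega_i\hat\mu_\theta(i)-\Lambda_n(g)\big|$. Choose $\hat\omega$, as a function of the mediators alone, to minimize the convex criterion
$$J(\omega)=b(\omega)+\|\omega\|_2+n^{-1/2}\|\omega\|_1 .$$
3. Set $\hat\Lambda=\sum_i\hat\omega_iY_i$. Insert it in (1), together with the DiD of sample means, to obtain $\hat\tau$.

**Theorem 3.** *Fix mediator distributions satisfying Assumptions 2 and 8. Let $(\tau,\kappa)$ be $(\tau_I,\kappa_I)$ or $(\tau_D,\kappa_D)$, and define the risk of an estimator as its largest mean absolute error over $\mathcal P$.*

*(a) If $L=1$ and $\kappa\not\equiv0$, the risk of every estimator is bounded away from zero.*

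*(b) If $L=2$, the risk of $\hat\tau$ is $O(n^{-\beta/(2\beta+1)})$. If $\kappa(p)\ne0$ at the crossing point $p$ of the two rank curves, every estimator has risk at least of this order.*

*(c) Let $L\ge3$ and $\ell_t=\log\{f_{1t}(0)/f_{0t}(0)\}$. Suppose that the pre-treatment densities are real analytic on $[0,1]$, or that $(\ell_r-\ell_s)/(\ell_t-\ell_s)$ is irrational for some distinct $r,s,t\in\mathcal T$. Then the risk of $\hat\tau$ is $O(n^{-1/2})$. If $\kappa\not\equiv0$, every estimator has risk at least of this order.*

The lower bounds hold even when the mediator distributions are known. For the indirect effect, the condition in (b) is met whenever the treatment shifts the mediator in the sense of strict stochastic dominance.

With two periods, a steep step in $c_0$ at the crossing point changes the effect but is visible only in a small neighborhood of that point. With three periods, the crossings occur at different ranks. Repeated comparisons then link all ranks tightly enough to control averages of $c_0$, which is the content of Lemma B2.

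The method also gives finite-sample confidence intervals. For $0<q<1$, let $e_q=\{\log(8(L+1)/q)/(2n)\}^{1/2}$. The interval
$$\hat\Lambda\pm\Big\{b(\hat\omega)+Be_q(\|\hat\omega\|_1+4)+\sigma\|\hat\omega\|_2\sqrt{2/q}\Big\}\tag{4}$$
covers $\Lambda(g)$ with probability at least $1-q$ for any continuous mediator distributions on $[0,1]$. It thus remains valid when the rank curve changes little or not at all. In cases (b) and (c), its expected length obeys the same upper bound as the risk.

## 6 Conclusion

Parallel trends in the distribution of a mediator do more than predict its counterfactual distribution. Under stable confounding, they also identify the effect of the mediator when transitory shocks move it together with the outcome, subject to an observable condition on the pre-treatment distributions. In the regular additive model, the second and third pre-treatment periods have distinct roles: one delivers identification and the other, under the conditions of Theorem 3(c), the parametric rate.

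Stable confounding is a substantive restriction, and the mediator must be observed before treatment. The identifying variation is weak when either selection or the trend in the mediator is small. We have not derived rates for the nonseparable model or for continuous covariates, and we have not examined finite-sample performance.

## Appendix

### A Identification

**Proof of Proposition 1.** We have $R_s-R_t=\Delta\circ Q_{0s}-\Delta\circ Q_{0t}$, and $\Delta$ tends to zero at both ends of $\mathcal M$.

(a) Let $m^*$ maximize $|\Delta|$, and suppose $\Delta(m^*)\ge0$, the other case being symmetric. Then $R_s-R_t$ is nonnegative at $F_{0s}(m^*)$ and nonpositive at $F_{0t}(m^*)$. By continuity it has a zero.

(b) The curves are identical if and only if $\Delta\circ\psi=\Delta$, where $\psi=Q_{0s}\circ F_{0t}$. The map $\psi$ fixes the points where $F_{0s}=F_{0t}$ and preserves each component of the remaining set. All orbits in a component converge to the same endpoint, at which $\Delta$ has a limit. So $\Delta$ is invariant if and only if it is constant on each component.

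(c) The function $R_s-R_t$ is analytic, so uncountably many zeros force it to vanish identically. By (b), $\Delta$ is then constant on some interval. By analyticity it is constant on $\mathcal M$, and hence zero, a contradiction.

(d) By symmetry, suppose $\Delta$ first increases and then decreases. Since $Q_{0s}>Q_{0t}$, the function $R_s-R_t$ is positive on $(0,F_{0s}(m^*)]$ and negative on $[F_{0t}(m^*),1)$. In between, $Q_{0t}<m^*<Q_{0s}$, so it is strictly decreasing. ∎

**Lemma A1.** *Under Assumptions 1 and 2, a continuous function $\gamma$ on $(0,1)$ satisfies $\gamma\circ R_s^{-1}=\gamma\circ R_t^{-1}$ for all $s,t\in\mathcal T$ if and only if it is constant on each component of $(0,1)\setminus Z^\circ$.*

*Proof.* The condition says that $\gamma\circ H=\gamma$ for each $H=R_s^{-1}\circ R_t$. By Proposition 1(a), every component of $\{x:H(x)\ne x\}$ has an endpoint in $(0,1)$. Under $H$ or $H^{-1}$, all orbits in the component converge to that endpoint. An invariant $\gamma$ is therefore constant on the component, and so it is locally constant off $Z$.

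A component of $(0,1)\setminus Z^\circ$ contains only countably many points of $Z$. Hence $\gamma$ takes countably many values on it, and is constant there by continuity.

Conversely, if $H(x)\ne x$, then $x$ and $H(x)$ lie in an interval that is disjoint from $Z$. So $\gamma(H(x))=\gamma(x)$. ∎

**Proof of Theorem 1.** *Sufficiency.* Take two models that generate the same data, and mark the differences between their components by a breve. By (2) and continuity,
$$\breve g_t+\breve\alpha_{dt}+\breve c_d\circ F_{dt}=0\quad\text{in all untreated cells}.\tag{A1}$$
Put $\gamma=-\breve c_0$. The control cells give $\breve g_t=\gamma\circ F_{0t}-\breve\alpha_{0t}$ for all $t$. The other cells then give $\gamma+\breve c_1\circ R_t=\breve\alpha_{0t}-\breve\alpha_{1t}$ for $t\in\mathcal T$.

Evaluating at a point where $R_s$ and $R_t$ meet shows that this constant does not depend on $t$. So $\gamma\circ R_t^{-1}$ does not depend on $t$ either. By Lemma A1, $\gamma$ is constant on each component of $O=(0,1)\setminus Z^\circ$.

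By (1) and a change of variables, the indirect, direct, and total effects of the two models differ by
$$\int\gamma\,d\kappa_I,\qquad-\int\gamma\,d\kappa_D,\qquad-\int\gamma\,d(R_1-R_0).\tag{A2}$$
Let $\kappa$ be one of the three integrators. It is continuous, has bounded variation, and vanishes at 0 and 1. Suppose it also vanishes on $Z^\circ$. Then every component of $O$ has $d\kappa$-measure zero, and the restriction of $d\kappa$ to $O$ has distribution function $\kappa$. So $d\kappa$ is concentrated on $O$, and $\int\gamma\,d\kappa=0$.

*Necessity.* Suppose $\kappa(x_0)\ne0$ for some $x_0\in Z^\circ$. Choose a compact neighborhood $N$ of $x_0$ on which $\kappa$ has no zero and a constant sign. The set $Z\cap N$ is compact and uncountable, so it carries a nonatomic probability measure. The support of this measure lies in $Z^\circ$.

Let $\gamma$ be any nonzero multiple of its distribution function. Then $\int\gamma\,d\kappa=-\int\kappa\,d\gamma\neq0$. By Lemma A1, $\gamma_1=\gamma\circ R_t^{-1}$ is the same for all $t\in\mathcal T$. With $\gamma_0=\gamma$, define
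$$\tilde g_t=g_t+\gamma\circ F_{0t},\qquad\tilde U_t=U_t-\gamma_D\big(F_{Dt}(M_t(0))\big),$$
and leave the mediators and the outcomes under treatment unchanged.

In every untreated cell $\gamma_d\circ F_{dt}=\gamma\circ F_{0t}$, so all observed variables are unchanged. The new model satisfies Assumption 3 with $\tilde\alpha_{dt}=\alpha_{dt}-\int\gamma_d$ and $\tilde c_d=c_d-\gamma_d+\int\gamma_d$. It satisfies Assumption 4 if the original model does. Its effects differ from the original ones by (A2), and rescaling $\gamma$ produces every real value. ∎

**Proof of Theorem 2.** In an untreated cell, the conditional distribution function of $Y_t$ given $M_t=m$ is $G_d(g_t^{-1}(m,\cdot)\mid F_{dt}(m))$, where the inverse refers to the second argument. Let $(\tilde g,\tilde G)$ generate the same data. Define maps of the real line by
$$\phi_d(v)=\tilde G_d^{-1}(\cdot\mid v)\circ G_d(\cdot\mid v),\qquad\psi_t(m)=\tilde g_t^{-1}(m,\cdot)\circ g_t(m,\cdot).$$
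Equality of the conditional distributions, together with continuity, gives $\psi_t(m)=\phi_d(F_{dt}(m))$ in all untreated cells. Hence $\phi_0\circ R_t^{-1}=\phi_1$ for all $t\in\mathcal T$.

Let $Z$ be countable. For each $u$, Lemma A1 shows that $x\mapsto\phi_0(x)(u)$ is constant. So all the $\phi_d(v)$ and $\psi_t(m)$ equal a single map $\phi$, and the two models differ only by relabeling $U_t$ as $\phi(U_t)$. The three counterfactual distribution functions have the form
$$\int_0^1G_1\big(g_1^{-1}(m(v),y)\mid v\big)\,dv,$$
where $m(v)$ is $Q_{11}(v)$, the $v$-quantile of $F^*$, or a constant. Relabeling leaves them unchanged.

Now let $Z$ be uncountable. Let $\gamma$ be the distribution function of a nonatomic probability measure on a compact subset of $Z$, and define $\gamma_0,\gamma_1$ as above. For the treated, redefine the unobserved $M_1(0)$ as $Q_{11}(F^*(M_1(1)))$, which preserves the assumptions and the data. Set $\tilde g_t(m,u)=g_t(m,u+\gamma(F_{0t}(m)))$, and define $\tilde U_t$ as in the preceding proof.

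The new model satisfies Assumption 5 and generates the same data. Choose $m$ with $\gamma(F_{01}(m))=1$. Among the treated, the new $Y_1(0,m)$ is at least the old one, and is strictly larger with positive probability. Their distributions therefore differ. ∎

**Proof of Proposition 2.** In untreated cells, $\mu_{dr}=g_r+E[U_r\mid D=d]+\eta_d/p_{dr}$. Hence
$$\pi_r(y_r-a)=\eta_1p_{0r}-\eta_0p_{1r},\qquad r\in\{s,t\}.\tag{A3}$$
Subtract the two equations and divide by $p_{0t}-p_{0s}$, which equals $p_{1t}-p_{1s}$. The right side becomes $\eta_1-\eta_0$, which sums to zero over $m$. On the left, $(\pi_t-\pi_s)/(p_{0t}-p_{0s})=p_{1t}+p_{0s}$ sums to 2. This gives $a$.

Eliminating $\eta_1$ from (A3) gives $\eta_0$, because $p_{1s}p_{0t}-p_{1t}p_{0s}=(p_{1t}-p_{0t})(p_{0t}-p_{0s})$. The control regressions then give $g_r$. Finally, Assumption 6 implies Assumption 4, so (1) applies. ∎

**Proof of Proposition 3.** For two models that generate the same panel, let $k_{dt}$ be the left side of (A1). In group $d$ we have $k_{dt}(M_t)=-\breve A_d(\mathbf M)$ almost surely, for every untreated period $t$. So $k_{ds}(M_s)=k_{dt}(M_t)$ almost surely.

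By positivity of the joint density and continuity, all $k_{dt}$ of one group equal the same constant. This constant is zero because $\breve A_d$ has mean zero. Thus (A1) holds, and sufficiency follows as before. The construction used for necessity changes no observed variable and preserves Assumption 7. ∎

### B Estimation

Throughout, $C$ denotes constants that may depend on the mediator distributions and on $(\beta,B,\sigma)$, but not on $n$, $h$, or $\theta$.

Call a smooth increasing diffeomorphism $H$ of $[0,1]$ *regular* if it has exactly one interior fixed point $p$, and $H'(p)<1<\min\{H'(0),H'(1)\}$. All orbits of such a map in $(0,1)$ converge to $p$.

Under Assumption 8, $\Delta'$ changes sign at its zero $m^*$, so Proposition 1(d) applies to every pair of pre-treatment periods. At the crossing point, $\Delta'\circ Q_{0s}$ and $\Delta'\circ Q_{0t}$ have strictly opposite signs, so $R_s'\neq R_t'$ there. At 0 and 1, the slopes $R_t'=1+\Delta'/f_{0t}$ also differ across periods. Hence $H=R_s^{-1}\circ R_t$ is regular, after swapping $s$ and $t$ if necessary. By (3),
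$$c_0-c_0\circ H=\delta_s\circ H-\delta_t.\tag{B1}$$

No three rank curves share a crossing point. Indeed, if $F_{0r}<F_{0s}<F_{0t}$, Proposition 1(d) places the crossings of the pairs $(r,s)$ and $(s,t)$ on opposite sides of $F_{0s}(m^*)$.

**Lemma B1.** *Let $H$ be regular with interior fixed point $p$. For all sufficiently small $h>0$ and all $c$ with Hölder norm of order $\beta$ at most $B$,*
$$\int_0^1|c-c(p)|\le C\int_0^1\frac{|c(x)-c(H(x))|}{h+|x-p|}\,dx+Ch^\beta .$$

*Proof.* Put $\rho=c-c\circ H$ and $I=[p-h,p+h]$, so that $H(I)\subset I$. Follow each orbit until it enters $I$, and integrate over the starting point. This gives
$$\int|c-c(p)|\le\int_{[0,1]\setminus I}|\rho|\,S+\sup_I|c-c(p)|,\qquad S=\sum_{j\ge0}(H^{-j})' .$$

For $0<y<p$, let $V=[H^{-1}(y),y]$. The intervals $H^{-j}(V)$ have disjoint interiors and lie in $[0,y]$. Since $\log(H^{-1})'$ is Lipschitz, the oscillation of $\log(H^{-j})'$ on $V$ is bounded uniformly in $j$. Therefore $(H^{-j})'(y)\le C|H^{-j}(V)|/|V|$, and
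$$S(y)\le\frac{Cy}{y-H^{-1}(y)}\le\frac{C}{|y-p|}.$$
The last step uses that the zeros of $y-H^{-1}(y)$ are simple. The case $y>p$ is symmetric.

Next, let $P$ be the Taylor polynomial of $c-c(p)$ at $p$ of degree $\lceil\beta\rceil-1$. Its error on $I$ is at most $Ch^\beta$. Let $\lambda=H'(p)\in(0,1)$. On polynomials $\tilde P$ of that degree with $\tilde P(0)=0$, the expression $\int_{-1}^1|\tilde P(z)-\tilde P(\lambda z)|\,dz$ is a norm.

Apply this to $\tilde P(z)=P(p+hz)$, and note that $\{H(p+hz)-p\}/h=\lambda z+O(h)$. For small $h$, equivalence of norms in finite dimensions yields
$$\sup_I|P|\le Ch^{-1}\int_I|P-P\circ H|\le Ch^{-1}\int_I|\rho|+Ch^\beta .$$
Combining the bounds proves the lemma. ∎

The next proof combines three classical ideas: local flows in groups of analytic maps (Nakai, 1994), ergodicity through expansion with bounded distortion (see Navas, 2011), and an inequality in the style of Lasota and Yorke (1973).

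We use the Koenigs–Sternberg linearization theorem in the following form (see Navas, 2011). For a regular map $H$ with interior fixed point $p$, there is a $C^1$ diffeomorphism $\zeta:[0,p)\to[0,\infty)$ with $\zeta'(0)=1$ and $\zeta\circ H=H'(0)\,\zeta$. If $H$ is analytic, so is $\zeta$.

**Lemma B2.** *Let $H_1,H_2$ be regular, with interior fixed points $p_1<p_2$ and $\lambda_i=H_i'(0)$. Suppose both maps are analytic on $[0,1]$, or $\log\lambda_1/\log\lambda_2$ is irrational. Then every integrable $\gamma$ with $\int_0^1\gamma=0$ satisfies*
$$\|\gamma\|_*:=\sup_{I}\Big|\int_I\gamma\Big|\le C\,\mathcal D(\gamma),\qquad\mathcal D(\gamma):=\sum_{i=1}^2\int_0^1|\gamma-\gamma\circ H_i|,$$
*where the supremum is over intervals $I\subset[0,1]$.*

*Proof.* Let $\mathcal G$ be the group generated by $H_1$ and $H_2$. By the triangle inequality and a change of variables, $\int|\gamma-\gamma\circ\phi|\le C_\phi\mathcal D(\gamma)$ for each $\phi\in\mathcal G$.

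*Step 1: for all $x,y\in(0,1)$, there are $\phi_j\in\mathcal G$ with $\phi_j(x)\to y$ and $\inf_j\phi_j'(x)>0$.*

Iterating $H_1$ moves any interior point below $p_2$, and iterating $H_2^{-1}$ then moves it below $p_1$. So we may assume $x,y\in(0,p_1)$. Let $\zeta_i$ linearize $H_i$.

In the irrational case, let $\chi=\zeta_2\circ\zeta_1^{-1}$, so that $\chi(0)=0$ and $\chi'(0)=1$. Then
$$\zeta_2\big(H_2^kH_1^{-j}(x)\big)=\lambda_2^k\,\chi\big(\lambda_1^{-j}\zeta_1(x)\big).$$
By irrationality, we can let $j,k\to\infty$ with $\lambda_2^k\lambda_1^{-j}\to\zeta_2(y)/\zeta_1(x)$. The images of $x$ converge to $y$, and the derivatives at $x$ converge to a positive limit.

In the analytic case, let $\psi=H_1H_2H_1^{-1}H_2^{-1}$. This map is not the identity, since otherwise $H_2$ would fix the unique interior fixed point of $H_1$. Also $\psi'(0)=1$. In the coordinate $z=\zeta_1(x)$ we therefore have $\psi(z)=z+az^{k+1}+O(z^{k+2})$ for some $a\ne0$ and $k\ge1$.

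With $\epsilon_j=\lambda_1^{-jk}$, the maps $\psi_j=H_1^j\psi H_1^{-j}$ satisfy
$$\psi_j(z)=z+\epsilon_j\{az^{k+1}+o(1)\},\qquad\psi_j'(z)=1+O(\epsilon_j),$$
uniformly on compact subsets of $(0,\infty)$. Hence $O(1/\epsilon_j)$ iterations of $\psi_j$ or its inverse bring $x$ within $O(\epsilon_j)$ of $y$. The derivative of this iterate is at least $(1-C\epsilon_j)^{C/\epsilon_j}$, which is bounded away from zero.

*Step 2: expansion of small intervals.*

Every $x\in[0,1]$ admits some $\phi\in\mathcal G$ with $\phi'(x)>2$. At the endpoints, take a power of $H_1$. In the interior, apply Step 1 with $y=p_1$ and take $H_1^{-k}\phi_j$, first with $k$ large and then with $j$ large.

By compactness, there are a finite set $\mathcal S\subset\mathcal G$ and $\ell>0$ with the following property: on every interval of length at most $\ell$, some member of $\mathcal S$ has derivative above 2.

Given an interval $I$ of positive length, apply such maps $\phi_1,\dots,\phi_N$ in turn until the image $I_N$ is longer than $\ell$. Write $\Phi_j=\phi_j\circ\dots\circ\phi_1$ and $\Psi=\Phi_N^{-1}$. Then $\Phi_j'\ge2^j$ on $I$. Each inverse branch contracts by a factor of at least two, so the chain rule bounds $|(\log\Psi')'|$ on $I_N$ by a geometric series. Consequently,
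$$C^{-1}|I|\le\Psi'\le C|I|,\qquad|\Psi''|\le C|I|\qquad\text{on }I_N.\tag{B2}$$

Now write
$$\int_I\gamma=\int_{I_N}\gamma\,\Psi'+\sum_{j=1}^N\int_I(\gamma-\gamma\circ\phi_j)\circ\Phi_{j-1}.$$
Integration by parts and (B2) bound the first term by $C|I|\,\|\gamma\|_*$. The $j$th summand is at most $C2^{-j}\mathcal D(\gamma)$ in absolute value. Thus
$$\Big|\int_I\gamma\Big|\le C|I|\,\|\gamma\|_*+C\,\mathcal D(\gamma).\tag{B3}$$

*Step 3: an integrable $\gamma$ with $\mathcal D(\gamma)=0$ is almost everywhere constant.*

Take intervals $I$ shrinking to a Lebesgue point of $\gamma$ at which it has the value $b$. By invariance and (B2),
$$\int_{I_N}|\gamma-b|\le C|I|^{-1}\int_I|\gamma-b|\to0.$$
Along a subsequence, the intervals $I_N$ converge to an interval of length at least $\ell$, on which $\gamma=b$ almost everywhere. By Step 1, every point of $(0,1)$ has a neighborhood that some element of $\mathcal G$ maps into this interval. So $\gamma=b$ almost everywhere.

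*Step 4: conclusion.*

If the lemma fails, there are functions $\gamma_k$ with integral zero, $\|\gamma_k\|_*=1$, and $\mathcal D(\gamma_k)\to0$. By (B3), their primitives $\Gamma_k(x)=\int_0^x\gamma_k$ satisfy $|\Gamma_k(x)-\Gamma_k(y)|\le C|x-y|+o(1)$ uniformly. A subsequence therefore converges uniformly to a Lipschitz function $\Gamma$, with $\Gamma(0)=\Gamma(1)=0$ and oscillation 1.

Put $\gamma=\Gamma'$. Integration by parts gives $\int\gamma_kw\to\int\gamma w$ for every smooth $w$. Applying this also to $(w\circ H_i^{-1})(H_i^{-1})'$ shows that $\int(\gamma-\gamma\circ H_i)w=0$. So $\mathcal D(\gamma)=0$, and $\gamma$ is constant by Step 3. Then $\Gamma\equiv0$, a contradiction. ∎

**Proof of the upper bounds in Theorem 3.**

*A stability inequality.* Substitute $g_t=\mu_{0t}-c_0\circ F_{0t}$ in (1). Then $\Lambda(g)$ equals $-\int c_0\,d\kappa$ plus integrals of $\mu_{00}$ and $\mu_{01}$ against bounded densities. The function $\kappa$ is smooth and vanishes at 0 and 1. Therefore
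$$\Big|\int c_0\,d\kappa\Big|\le C\int|c_0-c_0(p)|\qquad\text{and}\qquad\Big|\int c_0\,d\kappa\Big|\le C\,\Big\|c_0-\int c_0\Big\|_*,$$
the second by integration by parts.

In case (b), apply Lemma B1 to the first bound. In case (c), apply Lemma B2 to the second, using the regular maps for the pairs $(r,s)$ and $(s,t)$. Their fixed points differ, and their log slopes at 0 are $\pm(\ell_r-\ell_s)$ and $\pm(\ell_t-\ell_s)$. By (B1) and smooth changes of variables, every $\theta\in\Theta$ satisfies
$$|\Lambda(g)|\le C\sum_{(d,t)\neq(1,1)}\int W_t\,|\mu_{dt}|+C\xi.\tag{B4}$$
In case (c), $W_t=1$ and $\xi=0$. In case (b), $W_t(m)=1/(h+|m-Q_{0t}(p)|)$ for $t\in\mathcal T$, $W_1=1$, and $\xi=h^\beta$. Put $\bar W=\max_t(\int W_t^2)^{1/2}$. This is 1 in case (c) and $O(h^{-1/2})$ in case (b).

*Error decomposition.* Let $e$ be the largest value of $\sup|\hat F-F|$ over the $2L+2$ cells. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(e>x)\le4(L+1)\exp(-2nx^2)$.

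The Lipschitz property gives $|\Lambda_n(g)-\Lambda(g)|\le4Be$ and $|\hat\mu_\theta(i)-\mu_{dt}(M_i)|\le Be$. Writing $\varepsilon_i$ for the regression errors, we obtain
$$|\hat\Lambda-\Lambda(g)|\le b(\hat\omega)+Be(\|\hat\omega\|_1+4)+\Big|\sum_i\hat\omega_i\varepsilon_i\Big|.\tag{B5}$$
Given the mediators, the last sum has mean zero and variance at most $\sigma^2\|\hat\omega\|_2^2$. Chebyshev's inequality now proves the coverage of (4). By the Cauchy–Schwarz inequality, the mean of (B5) and the expected length of (4) are both at most $C\{(EJ(\hat\omega)^2)^{1/2}+n^{-1/2}\}$.

*Existence of good weights.* In each untreated cell, partition $(0,1]$ into intervals $A_i$ that end at the successive ordered mediator values, extending the last interval to 1. Each interval contains one observation, and the densities are bounded below. So $|A_i|\le Ce$, and $|\mu_{dt}|\le|\hat\mu_\theta(i)|+Ce$ on $A_i$. With $w_i=C\int_{A_i}W_t$, inequality (B4) becomes
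$$|\Lambda_n(g)|\le\sum_iw_i|\hat\mu_\theta(i)|+C(\xi+e\bar W)\qquad\text{for all }\theta\in\Theta.$$

Apply the minimax theorem to the function $\Lambda_n(g)-\sum_i\omega_i\hat\mu_\theta(i)$, which is linear in $\theta$ and affine in $\omega$, on the convex set $\Theta$ and the compact box $\{|\omega_i|\le w_i\}$. Since $\Theta$ is symmetric, this gives weights in the box with $b(\omega)\le C(\xi+e\bar W)$. Hence
$$J(\hat\omega)\le C\{\xi+(e+n^{-1/2})\bar W\}+\|w\|_2 .$$

Let $A(m)$ be the interval that contains $m$. If $|A(m)|>x$, one of the two intervals of length $x/2$ adjacent to $m$ lies in $[0,1]$ and contains at most one observation. This has probability at most $C\exp(-nx/C)$, so $E|A(m)|\le C/n$. By the Cauchy–Schwarz inequality,
$$E\|w\|_2^2\le C\sum_{(d,t)\ne(1,1)}\int W_t(m)^2\,E|A(m)|\,dm\le C\bar W^2/n .$$

The risk of $\hat\Lambda$ is thus at most $C(\xi+\bar Wn^{-1/2})$. The sample DiD adds $O(n^{-1/2})$. This proves the bound in (c), and choosing $h=n^{-1/(2\beta+1)}$ proves the bound in (b). ∎

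**Proof of the lower bounds in Theorem 3.** Suppose two models have effects that differ by $v$ and samples with Kullback–Leibler divergence at most $K$. Then every estimator has risk at least $|v|e^{-K}/8$ (Tsybakov, 2009, Theorem 2.2).

We use models in which $U_t=c_D(F_{Dt}(M_t(0)))+\sigma N_t$ and $Y_1(1,m)=\sigma N_1$, where the $N_t$ are standard normal and independent of $D$ and the mediators. The reference model has $\theta=0$. For a smooth function $\gamma$, the alternative has
$$g_t=\gamma\circ F_{0t},\qquad c_0=-\gamma,\qquad c_1=-\gamma\circ R_0^{-1}.$$
All control regressions and $\mu_{10}$ remain zero, and the effect changes by $\pm\int\gamma\,d\kappa$.

(a) The two models generate the same data. Choose $\gamma$ with $\int\gamma\,d\kappa\ne0$, scaled so that $\theta\in\Theta$.

(b) Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Put $\gamma(x)=\epsilon h^\beta\chi((x-p)/h)$. For a small fixed $\epsilon$, the alternative lies in $\Theta$ for all small $h$.

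The only nonzero regression is $\mu_{1,-1}=(\gamma-\gamma\circ H)\circ F_{0,-1}$, where $H=R_0^{-1}\circ R_{-1}$. It is bounded by $\epsilon h^\beta$. Since $x$ and $H(x)$ lie on the same side of $p$, it vanishes outside a set of length $O(h)$. The divergence is therefore $O(nh^{2\beta+1})$, whereas
$$\int\gamma\,d\kappa=-\int\kappa\,d\gamma=-\epsilon h^\beta\{\kappa(p)+o(1)\}.$$
Take $h=n^{-1/(2\beta+1)}$.

(c) For $\tau_D$, start from the reference model and shift $Y_1(1,m)$ by $n^{-1/2}$. For $\tau_I$, instead set $g_1=n^{-1/2}w$ for a smooth $w$ with $\int w\,d(F^*-F_{11})\ne0$. In both cases the divergence is bounded, and the effect changes by a nonzero multiple of $n^{-1/2}$. ∎
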